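\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\calM}{\mathcal M}
\title{\textbf{The Sample Complexity of Off-Policy Evaluation\\
in POMDPs under Every Exploration Schedule}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
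\maketitle

\begin{abstract}
How must a controller with memory be randomized for its logs to support
off-policy evaluation? We answer this question, up to a polynomial, for
every exploration schedule. A schedule is a law for the set $E$ of stages
at which a uniform action replaces the controller's action. Consider
horizon-$H$ POMDPs whose action coverage, belief coverage, and
history-conditional revealing constants are at most $C$, where $C\ge H^6$.
The minimax number of episodes is $\Psi^{\Theta(1)}$, where $\Psi$ is the
minimum of $C^r/\min_j\E[C^{-|I_j\setminus E|}]$ over partitions of the
horizon into intervals $I_1,\ldots,I_r$. Maximum likelihood attains the
upper bound for all target policies at once, without knowing the
controller or the schedule. The lower bound uses two known models and one
bit of controller memory. Evaluation is therefore polynomial exactly when
the horizon splits into boundedly many intervals, each of which is, with
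inverse-polynomial probability, random at all but boundedly many stages.
Randomizing each action independently with probability $0.99$ fails this
test. One random run of at most $H/100$ steps per episode can pass it.
Up to a polynomial, a single run is also optimal among adaptive learners
with the same cap on interventions.
\end{abstract}

\section{Introduction}
In off-policy evaluation (OPE), logged episodes are used to predict the
return of a policy that was not deployed. For partially observable Markov
decision processes (POMDPs), polynomial guarantees are known when the
logger is memoryless, its beliefs cover the latent states, and its futures
reveal them \citep{uehara2023,zhang2024,zhang2025}. A useful controller for
a POMDP, however, usually needs memory. \citet{jajoo2026} and
\citet{luo2026} showed that the same conditions then permit exponential
sample complexity. This leaves the person collecting the data with a
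design problem: when should the controller be interrupted by random
actions?

We determine the worst-case value of every answer that is chosen before
the episode begins. The governing quantity is the probability of a long,
nearly uninterrupted run of random actions. A controller that retains
enough steps of an interval can reliably signal one bit to the
environment, and such signals can cancel the evidence that separates two
models. A random run prevents the signal. Each boundary between runs can
still amplify the estimation error by a polynomial factor.

\paragraph{Contributions.}
We give an explicit index that determines the minimax sample complexity of
every schedule up to a polynomial. It yields a necessary and sufficient
condition for tractability. The upper bound holds for arbitrary
history-dependent controllers and targets, has no dependence on the number
of observations, and requires coverage and revealing only in the true
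model. The lower bound holds in environments whose state is revealed under
every policy. We also determine, up to a polynomial, the complexity of
active evaluation with at most $K$ interventions per episode.

\paragraph{Relation to prior work and scope.}
\citet[Theorem~5]{zhang2025} analyze maximum likelihood for a memoryless
logger, after removing nonrevealing candidates. Our
Lemmas~\ref{lem:cover} and~\ref{lem:suffix} adapt their coverage argument
and the observable-operator telescoping used by them and by
\citet{liu2022}. The lower bounds of \citet{jajoo2026} and \citet{luo2026}
use behavior-marginal revealing: the logger's actions are correlated with
a state that a reset then erases. We assume revealing conditionally on
each history, which excludes that mechanism and which
\citet{jajoo2026} explicitly sets aside. \citet{luo2026} also give a
sufficient condition for memoryless targets, based on value
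representations shared by all candidates, and they study extra sensors.
We use neither.

Inserting random segments into a policy is an established technique
\citep{liu2022,kwon2024}. \citet{dabney2021} proposed temporally extended
exploration for reaching distant states in online learning. In the
multi-step analyses of \citet{liu2022} and \citet{zhangamin2026}, a segment
lasts until the state has been revealed. Our runs may end long before any
informative observation arrives, and we assume no mixing or forgetting
\citep{hu2023,zhu2026}. Geometric error amplification appears in the
offline lower bound of \citet{wang2021} for linear value functions. Here it
occurs in a tabular model. Our results are statistical, and they match up
to constant factors in the exponent.

\section{A vote-and-repair construction}
\label{sec:construction}
Write $[n]=\{1,\ldots,n\}$. Fix $H\ge6$, $C\ge H^6$, actions
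$\{0,\ldots,A-1\}$, and an integer $d\ge1$ such that
\begin{equation}
 6H\le A^d\le\sqrt C/2.
 \label{eq:size}
\end{equation}
Fix consecutive intervals $I_1,\ldots,I_r$, called \emph{blocks}, of lengths
$k_1,\ldots,k_r\ge1$. They begin at stage $d+1$ and end before stage $H$. Set
\begin{equation}
 p=C^{-1/4},\qquad \gamma_1=\frac12,\qquad
 \gamma_{j+1}=\frac{p\gamma_j}{1-p+p\gamma_j}.
 \label{eq:gamma}
\end{equation}

\subsection{Two candidate environments}
The state consists of a visible part and, later in the episode, a hidden
bit $x$. Before stage $H$, the observation is the visible part. In model
$M_\theta$, $\theta\in\{0,1\}$, an episode has four phases.
\begin{enumerate}
\item \emph{Choosing a ticket.} At stage $h\le d$, the state is the list of
previous actions. A fixed surjection maps $(a_1,\ldots,a_d)$ to a ticket
$(j,y,q)$. The \emph{ordinary} tickets have $j\in[r]$,
$y\in\{-k_j,\ldots,k_j\}$, and $q\in\{0,p\}$. There is also one
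\emph{special} ticket, $(1,0,1)$. This gives at most $6H$ tickets.

\item \emph{Waiting.} Until block $j$ begins, the state is the ticket. At
the first stage of $I_j$, it is replaced by a visible counter with value
$y$ and a hidden bit $x\sim\Ber(q)$. We call $I_j$ the \emph{entry block}.

\item \emph{Voting.} During a block $I_j$, action $1$ increments the
counter, action $0$ decrements it, and other actions leave it unchanged.
Arithmetic is modulo $2k_j+1$, with values in $\{-k_j,\ldots,k_j\}$. After
the block's last action, the vote $V_j$ is one if the counter is positive
and zero otherwise. If $\theta=V_j=1$, a \emph{loss} changes $x=1$ to $x=0$
with probability $\gamma_j$. In both models, $x$ is then complemented, and
the next block begins with counter zero.

\item \emph{Readout.} After block $r$, the state is $x$ alone and does not
change. Observations are blank until stage $H$, which emits
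$Y\sim\Ber(1/8+3x/4)$. The only reward is $Y$.
\end{enumerate}
Thus the end of block $j$ updates the conditional probability $q$ of $x=1$ by
\begin{equation}
 q\longmapsto 1-(1-\theta V_j\gamma_j)\,q.
 \label{eq:update}
\end{equation}

\subsection{A controller with one bit of memory}
The controller acts uniformly outside the voting phase. While voting, it
holds a bit $m$, gives probability $1/C$ to each action other than $m$, and
gives the remaining probability to action $m$. On entry, it sets $m=1$ if
the ticket has $q=0$, and $m=0$ otherwise. At the end of each block, it
updates $m$ as follows.
\begin{center}
\begin{tabular}{lcc}
\toprule
Current bit & New bit after vote $0$ & New bit after vote $1$\\
\midrule
$m=0$ & $0$ & $1$\\
$m=1$ & $0$ & $0$\\
\bottomrule
\end{tabular}
\end{center}
Every update is a function of the stage, the current bit, the current
observation, and the executed action. In particular, it does not involve
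$\theta$.

The target selects the special ticket, plays $1$ throughout the first
block, and plays $0$ afterward. By \eqref{eq:update}, its values in the two
models differ by $\frac34\gamma_1=\frac38$.

\paragraph{Why the logs conceal the difference.}
Ordinary tickets enter at every counter value, which supplies coverage.
Their first vote is therefore unpredictable. If $q=0$, that vote has no
effect. If $q=p$, a vote of one separates the models, but the controller
then aims for a second vote of one. This repairs the difference exactly,
because
\begin{equation}
 (1-\gamma_{j+1})(1-p+p\gamma_j)=1-p.
 \label{eq:repair}
\end{equation}
Call a block \emph{misread} if the episode votes in it, it is not the entry
block of an ordinary ticket, and its vote differs from $m$. Unless some
block is misread, the only remaining difference comes from entry in the
last block. Its size is $p\gamma_r$, which is geometrically small in $r$.

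\section{Setup and coverage conditions}
\label{sec:setup}
A POMDP has finite state sets $\mathcal S_h$, finite observation sets, and
$A$ actions. At stage $h\in[H]$, the state emits
$o_h\sim O_h(\cdot\mid s_h)$, an action $a_h$ is selected, and the next
state is drawn from $T_h(\cdot\mid s_h,a_h)$. Each reward is a known
$[0,1]$-valued function of $o_h$. Policies may use $o_h$ and the history
$\tau=(o_1,a_1,\ldots,o_{h-1},a_{h-1})$. We write $P_M^\pi$ for the law of
the observable episode and $J_M(\pi)$ for its expected total reward. We take
$|\mathcal S_1|=1$, as belief coverage at the first stage requires.

Let $\pi_c$ be the controller and $\nu$ the uniform policy. For
$E\subseteq[H]$, the \emph{hybrid} $\pi^E$ follows $\nu$ at the stages in
$E$ and $\pi_c$ elsewhere. The controller sees the executed history but not
$E$. A \emph{schedule} is any distribution $\mu$ on subsets of $[H]$. Each
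logged episode independently draws $E\sim\mu$ and follows $\pi^E$.

The learner receives $n$ episodes from an unknown member of a finite class
$\calM$, whose models have common spaces and rewards. An estimator of
$J_M(\pi_e)$ is $(\epsilon,\delta)$-accurate if its error exceeds $\epsilon$
with probability at most $\delta$ under every admissible true model. Our
lower bounds allow it to know $\calM$, $\pi_c$, $\pi_e$, $\mu$, and each
episode's set $E$.

Let $b_h(\tau)$ be the law of $s_h$ given the history before $o_h$. Fixing
that history turns a policy $\pi$ into a \emph{continuation}
$\rho=\pi|\tau$, which is a policy for stages $h,\ldots,H$. Let
$U_h^\rho(f,s)$ be the probability of the future
$f=(o_h,a_h,\ldots,o_H,a_H)$ when $\rho$ is run from state $s$. Omitting
zero rows, put
\[
 \Sigma_h^\pi=\E^\pi[b_h(\tau)b_h(\tau)^\top],\qquad
 G_h^\rho=(U_h^\rho)^\top\diag(U_h^\rho\one)^{-1}U_h^\rho.
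\]

\begin{definition}[Coverage, revealing, and regularity]
\label{def:regular}
A policy $\pi$ \emph{covers} stage $h$ if
$\lambda_{\min}(\Sigma_h^\pi)\ge1/C_H$. A continuation $\rho$ is
\emph{revealing} if $\|(G_h^\rho)^{-1}\|_1\le C_F$ in the induced $1$-norm.
A policy \emph{reveals} stage $h$ if its continuation after every history
at that stage is revealing. The controller has \emph{action coverage $C$}
if all its action probabilities are at least $1/C$. A pair $(M,\pi_c)$ is
\emph{$C$-regular} if $\pi_c$ has action coverage $C$ and every hybrid
covers and reveals every stage with $C_H=C_F=C$.
\end{definition}

For a memoryless policy, these are the matrices of \citet{zhang2025}; we
also include the terminal stage. Regularity does not depend on $\mu$, so
all schedules are compared on one class of problems.
Theorem~\ref{thm:mle} states the weaker assumptions that the upper bound
uses.

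\begin{definition}[Schedule index]
For an interval $I\subseteq[H]$, let
\begin{equation}
 w(I)=\E_{E\sim\mu}\bigl[C^{-|I\setminus E|}\bigr],\qquad
 \Psi(\mu,C)=\min_{I_1,\ldots,I_r}\frac{C^r}{\min_j w(I_j)}.
 \label{eq:index}
\end{equation}
The outer minimum is over all partitions of $[H]$ into any number $r$ of
nonempty intervals.
\end{definition}

The weight $w(I)$ is the probability that $I$ is entirely random, with
partial credit $C^{-u}$ when the controller retains $u$ of its stages.
Logarithms are natural, and $\kl$ denotes binary relative entropy.

\section{Main result}
\label{sec:main}
\begin{theorem}[The complexity of every schedule]
\label{thm:main}
Let $H\ge6$ and $C\ge H^6$. Let $\mu$ be any schedule, and put
$\Psi=\Psi(\mu,C)$.
\begin{enumerate}[label=(\roman*)]
\item If the true model and the controller are $C$-regular, maximum
likelihood is $(\epsilon,\delta)$-accurate, simultaneously for all target
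policies, whenever
\[
 n\ge\Psi^{13}\,\epsilon^{-2}\log(|\calM|/\delta).
\]
\item There are two models, a common controller with at most one bit of
memory, and a deterministic memoryless target for which every
$(1/8,\delta)$-accurate estimator, $0<\delta<1/2$, requires
\[
 n\ge\tfrac1{12}\,\Psi^{1/48}\,\kl(1-\delta,\delta).
\]
Both models are $C$-regular with this controller, have at most $6H$ states
per stage, and have returns in $[0,1]$. In both, every policy reveals
every stage with $C_F=9$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Which schedules are tractable]
\label{cor:iff}
For a sequence of schedules $(\mu_H)_{H\ge6}$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item All $C$-regular problems can be evaluated from a number of episodes
polynomial in $H$, $C$, $1/\epsilon$, and $\log(|\calM|/\delta)$.
\item There is a constant $c$ such that every $[H]$ has a partition into at
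most $c$ intervals $I$, each satisfying
$\mu_H(|I\setminus E|\le c)\ge H^{-c}$.
\end{enumerate}
\end{corollary}

A learner might hope to do better by choosing its interventions. An
\emph{active learner} sees each action proposed by the controller and may
replace it by any action. It may use the candidate models, the current
history, and all earlier episodes. We compare it with the following
\emph{single-run schedule} $\mu_K$: draw $i$ uniformly from $[H]$ and
explore from stage $i$ through stage $\min\{H,K\lceil i/K\rceil\}$. This
replaces at most $K$ actions.

\begin{theorem}[One run is optimal under an intervention cap]
\label{thm:active}
Let $H\ge6$, $C\ge H^6$, $K\in[H]$, and $R=\min\{H/K,\sqrt H\}$.
\begin{enumerate}[label=(\roman*)]
\item The single-run schedule satisfies $\Psi(\mu_K,C)\le C^{2R+2}$.
\item If $R\ge32$, there is a problem with two actions and all the
structural properties in Theorem~\ref{thm:main}(ii) on which the following
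holds. Every $(1/8,\delta)$-accurate active learner, $0<\delta<1/2$, that
replaces at most $K$ of any $4K$ consecutive actions requires
$n\ge\frac1{12}C^{R/48}\kl(1-\delta,\delta)$.
\end{enumerate}
\end{theorem}

For $R\ge32$, the minimax cost with at most $K$ interventions per episode
is thus $C^{\Theta(R)}$. The lower bound even allows a quarter of all
actions to be replaced, provided the replacements are spread out.

\subsection{Proof outline}
\textbf{Lower bounds.} Cut the horizon greedily into blocks of weight about
$\Psi^{-1/2}$. The definition of $\Psi$ forces the number of blocks to be
of order at least $\log\Psi/\log C$. When there are many actions, a uniform
action seldom moves the counter, and a block $I$ is misread with
probability at most $w(I)^{1/16}$. Both the probability of a misread block
and the residual $p\gamma_r$ are then at most inverse powers of $\Psi$.
Against an active learner, we choose blocks too long for its interventions
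to reverse a majority. Appendix~\ref{app:lower} gives the details.

\textbf{Upper bounds.} Work backward through a partition. Suppose the
estimated model already reproduces the true future from the end of an
interval, up to a linear change of state coordinates. It then inherits the
revealing property at that stage. We may consequently replace the
controller's continuation by a uniform one, as though the random run had
lasted to the end of the episode. The cost of this replacement is
\emph{not} multiplied by the importance weight $1/w(I)$. That weight is
therefore paid once, while a polynomial factor is paid per interval.
Appendix~\ref{app:upper} contains the proof.

\section{The estimator and its error}
\label{sec:estimator}
Choose $\widehat M\in\calM$ to maximize the likelihood of the logged
episodes, and report $J_{\widehat M}(\pi_e)$. The action probabilities
contribute the same factor under every candidate. The estimator therefore
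needs neither the controller, the schedule, nor the coverage constants.

Its analysis rests on a deterministic inequality. For two models $M,M'$ on
the same spaces, write
\[
 \Delta(\pi)=\|P_M^\pi-P_{M'}^\pi\|_1,\qquad \Lambda=42HAC_HC_F^2.
\]
Coverage and revealing below refer to $M$. Nothing is assumed about $M'$.

\begin{proposition}[Transfer across random runs]
\label{prop:transfer}
Partition $[H]$ into $r$ intervals, and let $t(i)$ be the first stage after
the interval containing $i$. Suppose $\nu$ reveals every stage. Suppose
also that for each $i\in[H]$ some policy $\pi_i$ covers stage $i$, acts
uniformly at stages $i,\ldots,t(i)-1$, reveals stage $t(i)$ if $t(i)\le H$,
and satisfies $\Delta(\pi_i)\le\eta$. Then
\[
 \sup_\pi\Delta(\pi)\le4C_F\Lambda^r\eta.
\]
\end{proposition}

\begin{theorem}[Finite-sample error]
\label{thm:mle}
Suppose $\pi_c$ has action coverage $C$. In the true model $M$, suppose
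$\nu$ reveals every stage, and $\pi^E$ covers and reveals every stage for
each $E$ in the support of $\mu$. Fix a partition $I_1,\ldots,I_r$ of $[H]$
into intervals and put $w=\min_jw(I_j)$. With probability at least
$1-\delta$,
\begin{equation}
 \sup_\pi|J_{\widehat M}(\pi)-J_M(\pi)|
 \le\frac{6HC_F\Lambda^r}{w}\sqrt{\frac{\log(|\calM|/\delta)}n}.
 \label{eq:mle}
\end{equation}
For the schedule $\mu_K$, the bound holds with $r=\lceil H/K\rceil$ and
$w=1/H$ under weaker assumptions: $\nu$ reveals every stage, and $\pi_c$
itself covers and reveals every stage.
\end{theorem}

In the last case, the controller may be deterministic and the uniform
policy need not cover the states. Since \eqref{eq:mle} is uniform over
policies, an optimal policy for $\widehat M$ is suboptimal in $M$ by at
most twice its right side.

\section{Comparing schedules}
\label{sec:examples}
Let $N$ be the minimax number of episodes over $C$-regular problems with
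two candidates, at accuracy $1/8$ and failure probability $1/4$.
Theorem~\ref{thm:main} gives $\log N=\Theta(\log\Psi)$ as $H\to\infty$.
Table~\ref{tab:examples} evaluates this quantity for several schedules. In
its last two rows, a run begins at a uniform stage, has an independent
length $\ell$, and is truncated at $H$. The calculations are in
Appendix~\ref{app:index}.

\begin{table}[htbp]
\centering
\begin{tabular}{ll}
\toprule
Stages that are randomized & Order of $\log N$\\
\midrule
Each independently, with fixed probability $\xi\in(0,1)$ & $\sqrt{H\log H}$\\
All except $u$ fixed stages, $1\le u\le H$ & $\sqrt u\,\log H$\\
One run of length at most $K$, drawn from $\mu_K$ & $\min\{H/K,\sqrt H\}\log H$\\
One run, $\Pp(\ell\ge k)=e^{-k^\alpha}$, fixed $\alpha\in(0,1]$ & $(H\log H)^{\alpha/(1+\alpha)}$\\
One run, $\Pp(\ell\ge k)=k^{-2}$ & $\log H$\\
\bottomrule
\end{tabular}
\caption{Minimax complexity when $H^6\le C\le H^{O(1)}$. A schedule is
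polynomial when its entry has order $\log H$.}
\label{tab:examples}
\end{table}

\section{Why a high exploration rate is insufficient}
The expected number of random actions says little about $N$. The last
schedule in Table~\ref{tab:examples} uses fewer than two per episode and
is polynomial. The second can randomize all but $\lceil\log H\rceil$ stages
and still be superpolynomial.

The weight $w(I)$ explains this difference. Suppose a controller tries to
convey a bit during $I$ by choosing between two action distributions with
coverage $C$. After averaging over $E$, both laws of the action sequence
dominate $w(I)$ times the uniform law. Every decoder therefore has average
error at least $w(I)/2$. Conversely, Lemma~\ref{lem:misread} shows that a
counter achieves error at most $w(I)^{1/16}$ when there are enough actions.
Up to a power, $w(I)$ is the smallest error with which the controller can
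signal to the environment during $I$. Independent randomization acts as
channel noise, which repetition overcomes. A long run erases the whole
message.

\section{Discussion}
Under coverage and history-conditional revealing, the worst-case cost of a
schedule is determined by its nearly uninterrupted runs. Polynomial
evaluation requires runs that occupy a constant fraction of the horizon,
although these runs may be polynomially rare.

The exponents $1/48$ and $13$ are not optimized. The lower bounds use
$C\ge H^6$, and the one for general schedules uses a number of actions
polynomial in $C$. This suffices to decide polynomial dependence on the
coverage constants. It does not settle the case in which those constants
and the controller's memory are all independent of $H$. We also make no
claim that the likelihood can be maximized efficiently.

\begin{thebibliography}{13}
\bibitem[Dabney et~al.(2021)]{dabney2021}
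W.~Dabney, G.~Ostrovski, and A.~Barreto.
Temporally-extended $\epsilon$-greedy exploration. In \emph{ICLR}, 2021.

\bibitem[Hu and Wager(2023)]{hu2023}
Y.~Hu and S.~Wager. Off-policy evaluation in partially observed Markov
decision processes under sequential ignorability.
\emph{Annals of Statistics}, 2023. arXiv:2110.12343.

\bibitem[Jajoo(2026)]{jajoo2026}
P.~Jajoo. Exponential hardness of off-policy evaluation under
history-dependent logging. arXiv:2609.19135, 2026.

\bibitem[Kaufmann et~al.(2016)]{kaufmann2016}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier. On the complexity of best-arm
identification in multi-armed bandit models. \emph{JMLR}, 17(1):1--42, 2016.

\bibitem[Kwon et~al.(2024)]{kwon2024}
J.~Kwon, S.~Mannor, C.~Caramanis, and Y.~Efroni. RL in latent MDPs is
tractable: Online guarantees via off-policy evaluation.
arXiv:2406.01389, 2024.

\bibitem[Liu et~al.(2022)]{liu2022}
Q.~Liu, A.~Chung, C.~Szepesv\'ari, and C.~Jin. When is partially observable
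reinforcement learning not scary? In \emph{COLT}, 2022.

\bibitem[Luo et~al.(2026)]{luo2026}
Y.~Luo, P.~Zhou, Z.~Qin, J.~Wang, Z.~Fu, Y.~Liu, and C.~Chen. Revealing
after overwriting: An exponential POMDP OPE lower bound under
history-dependent logging. arXiv:2610.05063, 2026.

\bibitem[Uehara et~al.(2023)]{uehara2023}
M.~Uehara, H.~Kiyohara, A.~Bennett, V.~Chernozhukov, N.~Jiang, N.~Kallus,
C.~Shi, and W.~Sun. Future-dependent value-based off-policy evaluation in
POMDPs. In \emph{NeurIPS}, 2023.

\bibitem[Wang et~al.(2021)]{wang2021}
R.~Wang, D.~P. Foster, and S.~M. Kakade. What are the statistical limits of
offline RL with linear function approximation? In \emph{ICLR}, 2021.

\bibitem[Zhang et~al.(2026)]{zhangamin2026}
J.~Zhang, S.~Amin, J.~Zhang, and P.~Jaillet. From likelihood convergence to
parameter convergence in POMDPs. arXiv:2611.12575, 2026.

\bibitem[Zhang and Jiang(2024)]{zhang2024}
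Y.~Zhang and N.~Jiang. On the curses of future and history in
future-dependent value functions for off-policy evaluation.
In \emph{NeurIPS}, 2024.

\bibitem[Zhang and Jiang(2025)]{zhang2025}
Y.~Zhang and N.~Jiang. Statistical tractability of off-policy evaluation of
history-dependent policies in POMDPs. In \emph{ICLR}, 2025.
arXiv:2503.01134.

\bibitem[Zhu and Lu(2026)]{zhu2026}
Y.~Zhu and Y.~Lu. A covering framework for offline POMDPs learning using
belief space metric. arXiv:2603.03191, 2026.
\end{thebibliography}

\appendix
\section{Complete proofs of the lower bounds}
\label{app:lower}
We use the construction of Section~\ref{sec:construction}. Since
$C\ge6^6$, we have $p<1/14$ and $C^{1/12}>2$. Hence
$\gamma_{j+1}/\gamma_j\le p/(1-p)\le\min\{1/13,C^{-1/6}\}$, and
\begin{equation}
 \sum_j\gamma_j\le\frac59,\qquad p\gamma_r\le C^{-r/6}.
 \label{eq:numbers}
\end{equation}
The visible state is a deterministic function of the previous actions, and
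this function is the same in both models.

\subsection{Coverage and revealing}
\begin{lemma}[Belief coverage]
\label{lem:belief}
In either model, every hybrid covers every stage with $C_H=C$.
\end{lemma}
\begin{proof}
Every hybrid is uniform during the first $d$ stages. Each state in that
phase, and each ticket, therefore has probability at least $A^{-d}$. Before
entry, beliefs are coordinate vectors.

Fix a stage of block $j$ and a value $q\in\{0,p\}$. The tickets $(j,y_0,q)$
all set the same controller bit. They thus induce the same law of actions
within the block, whatever the value of $y_0$. For each action sequence,
exactly one $y_0$ leads to a given counter value $y$. It follows that, with
probability at least $A^{-d}$, the episode entered in block $j$ with this
$q$ and now has counter $y$. Its belief about $x$ is then $(1-q,q)$.

For $b=(1,0)^\top$ and $b'=(1-p,p)^\top$, the matrix $bb^\top+b'b'^\top$
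has determinant $p^2$ and trace at most two. Its smallest eigenvalue is at
least $p^2/2$. The matrix $\Sigma_h$ is block diagonal over visible states,
so \eqref{eq:size} gives
\[
 \lambda_{\min}(\Sigma_h)\ge A^{-d}p^2/2\ge1/C.
\]
After block $r$, use the ordinary tickets that entered in block $r$ and
finished with counter zero. They give the same two beliefs with their
coordinates exchanged, each with probability at least $A^{-d}$.
\end{proof}

\begin{lemma}[Revealing under every policy]
\label{lem:reveal}
In either model, every continuation from every stage is revealing with
$C_F=9$.
\end{lemma}
\begin{proof}
The matrix $G$ is block diagonal over visible states. A visible state
without a hidden bit contributes the scalar one. Otherwise, let $P,Q$ be
the future laws from the two values of $x$.

Without losses, the two initial bits lead to opposite terminal bits. A
first loss is possible only at a block end where the lossless bit equals
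one. These block ends form disjoint sets for the two initial bits. By
\eqref{eq:numbers}, the two probabilities of any loss sum to at most $5/9$.
The terminal bit laws are therefore at total variation distance at least
$4/9$. The readout gives $\TV(P,Q)\ge\frac34\cdot\frac49=\frac13$.

We finish with the two-column calculation used by \citet{jajoo2026} and
\citet{luo2026}. The corresponding block of $G$ is symmetric and
stochastic. By Cauchy--Schwarz, its second eigenvalue satisfies
\[
 \lambda=\frac12\sum_f\frac{(P(f)-Q(f))^2}{P(f)+Q(f)}
 \ge\TV(P,Q)^2\ge\frac19.
\]
The inverse has diagonal entries $(1+\lambda^{-1})/2$ and off-diagonal
entries $(1-\lambda^{-1})/2$. Its induced $1$-norm is $\lambda^{-1}\le9$.
\end{proof}

The controller has action coverage $C$, so both models are $C$-regular.

\subsection{Information in one episode}
\begin{lemma}[Only misread blocks and the last block are informative]
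\label{lem:kl}
Let actions be generated by the controller together with any schedule or
active learner. Let $\beta$ be the probability that some block is misread.
The relative entropy from the law of the complete episode record under
$M_0$ to its law under $M_1$ is at most $6(\beta+C^{-r/3})$.
\end{lemma}
\begin{proof}
The record preceding $Y$, including $E$ or the proposed actions, has the
same law in both models. Given this record, let $q_\theta$ be the
probability under $M_\theta$ that the terminal hidden bit is one. Suppose
no block is misread. There are four cases.
\begin{enumerate}
\item The ticket is special. Then $m$ stays zero and every vote is zero,
so $q_0=q_1$.
\item The ticket has $q=0$. The entry block sends $q$ to one in both models
and leaves $m=0$. All later votes are zero, so $q_0=q_1$.
\item The ticket has $q=p$ and its entry vote is zero. Then every vote is
zero, so $q_0=q_1$.
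\item The ticket has $q=p$ and its entry vote, in block $j$, is one. If
$j<r$, the next vote is one and all later votes are zero. By
\eqref{eq:update} and \eqref{eq:repair}, both models have $q=p$ after
block $j+1$, so $q_0=q_1$. If $j=r$, then $|q_0-q_1|=p\gamma_r$.
\end{enumerate}
Thus $\E(q_0-q_1)^2\le\beta+C^{-r/3}$ by \eqref{eq:numbers}. The inequality
$\kl(a,b)\le(a-b)^2/(b(1-b))$ gives
\begin{equation}
 \kl\bigl(\tfrac18+\tfrac34q_0,\tfrac18+\tfrac34q_1\bigr)\le6(q_0-q_1)^2.
 \label{eq:klreadout}
\end{equation}
The final action has a common conditional law. The chain rule proves the
claim.
\end{proof}

\begin{lemma}[Reliability of a vote]
\label{lem:misread}
Let $A=\lfloor C^{1/3}\rfloor$. Under the schedule $\mu$, block $I$ is
misread with probability at most $w(I)^{1/16}$.
\end{lemma}
\begin{proof}
We have $A\ge H^2$ and $A^2\le C\le A^4$. Condition on $E$ and on the
history before the block, and put $u=|I\setminus E|$. A block that can be
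misread starts at counter zero, so its counter does not wrap around.

Call a stage $h\in I$ faulty if either $h\notin E$ and $a_h\ne m$, or
$h\in E$ and $a_h=1-m$. Faults are conditionally independent, each with
probability at most $1/A$. If there are $F$ faults, the number of actions
$m$ minus the number of actions $1-m$ is at least $u-2F$. A misread block
therefore has $F\ge\lceil u/2\rceil$. A union bound over sets of that size
bounds its conditional probability by
\[
 (H/A)^{\lceil u/2\rceil}\le A^{-u/4}\le C^{-u/16}.
\]
Average over $E$ and apply Jensen's inequality.
\end{proof}

\subsection{From information to sample complexity}
We use the standard change-of-measure argument; see
\citet{kaufmann2016}. If the two target values differ by more than $1/4$, a
$(1/8,\delta)$-accurate estimator identifies $\theta$ with both error
probabilities at most $\delta$. Suppose each episode contributes relative
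entropy at most $\kappa$, conditionally on all earlier records. The chain
rule and data processing then give
\begin{equation}
 n\kappa\ge\kl(1-\delta,\delta).
 \label{eq:test}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
First suppose $\Psi\ge C^{16}$. We have $w(\varnothing)=1$, and adding one
stage to an interval divides its weight by a factor between $1$ and $C$.
Starting at stage $2$, repeatedly remove the shortest initial interval of
the remaining part of $\{2,\ldots,H-1\}$ whose weight is at most
$\Psi^{-1/2}$. Let $I_1,\ldots,I_r$ be the intervals obtained.

Together with any remainder and the singletons $\{1\}$ and $\{H\}$, they
partition $[H]$ into at most $r+3$ intervals. Each has weight at least
$\Psi^{-1/2}/C$. The definition of $\Psi$ gives
$\Psi\le C^{r+4}\Psi^{1/2}$, and hence $C^r\ge\Psi^{1/4}$. In particular,
$r\ge1$.

Use these blocks with $d=1$ and $A=\lfloor C^{1/3}\rfloor$, which satisfy
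\eqref{eq:size}. A stage has at most $\sum_j2(2k_j+1)\le6H$ states.
Lemmas~\ref{lem:belief} and~\ref{lem:reveal} give the other structural
claims. Since $r<H\le C^{1/6}\le\Psi^{1/96}$, Lemmas~\ref{lem:kl}
and~\ref{lem:misread} bound the information per episode by
\[
 6\bigl(r\Psi^{-1/32}+\Psi^{-1/12}\bigr)
 \le6H\Psi^{-1/32}\le6\Psi^{-1/48}.
\]
The value gap is $3/8$, so \eqref{eq:test} applies.

Now suppose $\Psi<C^{16}$. Take $A=\lfloor C\rfloor$ and a uniform
controller, so every hybrid is uniform. The first action sets a hidden
bit: action $0$ sets it to $\theta$, action $1$ sets it to one, and all
others set it to zero. The readout phase follows immediately. Beliefs are
coordinate vectors, and each state has probability at least $1/A\ge1/C$.
The two future laws are at total variation distance $3/4$, so the
calculation in Lemma~\ref{lem:reveal} applies. The target that always plays
$0$ has value gap $3/4$. By \eqref{eq:klreadout}, the information per
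episode is at most $6/A\le12/C\le12\Psi^{-1/48}$. Apply \eqref{eq:test}
again.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:active}(ii)]
Take $A=2$ and $d=\lceil\log_2(6H)\rceil$. Then
$6H\le2^d<12H\le\sqrt C/2$, and the first phase has fewer than $6H$ states
per stage. Use blocks of common length $k=4K\lceil\sqrt H/K\rceil$, and let
$r=\lfloor H/k\rfloor-1$. We have
\[
 4R\le4\sqrt H\le k\le8\max\{K,\sqrt H\}=8H/R.
\]
Thus $r\ge R/8-2\ge R/16$. Since $d+1\le4\sqrt H\le k$, the blocks end
before stage $H$. The structural claims follow as above.

Condition on all earlier episodes and on the history before a block. The
learner replaces at most $k/4$ actions in this block. A misread block has
at least $k/2$ executed actions different from $m$, and hence at least
$k/4$ such proposals. The bit $m$ is constant during the block. Whatever
the learner does, the proposals are therefore independent, and each
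differs from $m$ with probability $1/C$. Consequently,
\[
 \beta\le r\,2^kC^{-k/4}\le HC^{-k/6}\le C^{1/6-2R/3}\le C^{-R/48}.
\]
Also $C^{-r/3}\le C^{-R/48}$. By Lemma~\ref{lem:kl}, we may take
$\kappa=12C^{-R/48}$ in \eqref{eq:test}.
\end{proof}

\section{Proofs for the estimator}
\label{app:upper}
\subsection{Comparing the futures of two models}
Fix $M,M'$ and append a stage $H+1$ with a single state. Define the
observable operators of $M$ by
\[
 B_h(o,a)_{s',s}=T_h(s'\mid s,a)\,O_h(o\mid s),
\]
and define $B'_h$ in the same way for $M'$. For every real vector $x$,
\begin{equation}
 \sum_o\max_a\|B_h(o,a)x\|_1\le\|x\|_1.
 \label{eq:contract}
\end{equation}
For a sequence $f$ of observations and actions, let $B(f)$ be the ordered
product of its operators. Let $\rho(f)$ be the product of its action
probabilities under $\rho$. For $x,x'\in\mathbb R^{\mathcal S_h}$, define
\[
 D_h^\rho(x,x')=\sum_f\rho(f)\,|B(f)x-B'(f)x'|,\qquad
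 D_h(x,x')=\max_\rho D_h^\rho(x,x'),
\]
where $f$ ranges over futures from stage $h$. Both are seminorms of the
pair $(x,x')$, and both equal $|x-x'|$ at stage $H+1$. Separating the first
observation and action gives
\begin{align}
 D_h(x,x')&=\sum_o\max_aD_{h+1}\bigl(B_h(o,a)x,B'_h(o,a)x'\bigr),
 \label{eq:recmax}\\
 D_h^\nu(x,x')&=\frac1A\sum_{o,a}D_{h+1}^\nu\bigl(B_h(o,a)x,B'_h(o,a)x'\bigr).
 \label{eq:recuniform}
\end{align}

For a history $\tau$ preceding stage $h$, let $x_\tau=B(\tau)$ and
$x'_\tau=B'(\tau)$. These are the unnormalized beliefs. Under $M$ and
$\pi$, the history has probability $\pi(\tau)\|x_\tau\|_1$. For every $h$,
\begin{equation}
 \Delta(\pi)=\sum_\tau\pi(\tau)\,D_h^{\pi|\tau}(x_\tau,x'_\tau).
 \label{eq:split}
\end{equation}

We have $D_h^\rho(x,0)=\|U_h^\rho x\|_1\le\|x\|_1$. If $\rho$ is revealing,
then $G^{-1}U^\top\diag(U\one)^{-1}$ is a left inverse of $U=U_h^\rho$.
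Since $U^\top\diag(U\one)^{-1}$ is column-stochastic,
\begin{equation}
 \|x\|_1\le C_FD_h^\rho(x,0).
 \label{eq:leftinverse}
\end{equation}
In particular, $C_F\ge1$. Also $C_H\ge1$, because $\Sigma_h$ has trace at
most one.

Let $\one_s$ be a coordinate vector, and set
\[
 e_h=\max_s\min_{x'}D_h(\one_s,x'),\qquad
 v_h=\max_s\min_{x'}D_h^\nu(\one_s,x').
\]
The minima range over all real vectors. They are attained because the
objectives are nonnegative, convex, and piecewise linear. These quantities
measure how well signed mixtures of states of $M'$ reproduce the states of
$M$. The first uses all continuations and the second only the uniform one.
Both vanish at stage $H+1$.

\subsection{Three transfer lemmas}
\begin{lemma}[Replacing a continuation]
\label{lem:replace}
Suppose $e_t\le1/(2C_F)$ and $\rho$ is a revealing continuation from stage
$t$. For all $x,x'$,
\[
 D_t(x,x')\le3C_FD_t^\rho(x,x')+4C_Fe_t\|x\|_1.
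\]
The inequality also holds at $t=H+1$.
\end{lemma}
\begin{proof}
The case $t=H+1$ is immediate. Otherwise, let the columns of $L$ be
minimizers in the definition of $e_t$. Then $D_t(z,Lz)\le e_t\|z\|_1$ for
every $z$. By \eqref{eq:leftinverse},
\[
 D_t^\rho(0,Lz)\ge D_t^\rho(z,0)-D_t^\rho(z,Lz)\ge\frac{\|z\|_1}{2C_F}.
\]
Thus the square matrix $L$ is injective and hence surjective. Moreover,
$D_t(0,Lz)\le D_t(z,0)+D_t(z,Lz)\le\frac32\|z\|_1$. It follows that
$D_t(0,y)\le3C_FD_t^\rho(0,y)$ for every vector $y$. Taking $y=x'-Lx$ gives
\[
 D_t(x,x')\le e_t\|x\|_1+D_t(0,y)
 \le e_t\|x\|_1+3C_F\bigl(D_t^\rho(x,x')+e_t\|x\|_1\bigr).
\]
Use $C_F\ge1$ to conclude.
\end{proof}

\begin{lemma}[From logged beliefs to all states]
\label{lem:cover}
If $\pi$ covers stage $h$ and acts uniformly from stage $h$ onward, then
$v_h\le C_H\Delta(\pi)$.
\end{lemma}
\begin{proof}
The function $\sigma(x)=\min_{x'}D_h^\nu(x,x')$ is a seminorm, and
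\eqref{eq:split} gives $\E^\pi\sigma(b_h)\le\Delta(\pi)$. Choose $s$ with
$\sigma(\one_s)=v_h$. By Hahn--Banach, there is a vector $\phi$ with
$\phi_s=v_h$ and $|\phi^\top x|\le\sigma(x)$ for all $x$. Every belief $b$
satisfies $\sigma(b)\le v_h$. Hence
\[
 \frac{v_h^2}{C_H}\le\phi^\top\Sigma_h^\pi\phi
 =\E^\pi\bigl[(\phi^\top b_h)^2\bigr]
 \le v_h\,\E^\pi\sigma(b_h)\le v_h\Delta(\pi).\qedhere
\]
\end{proof}

\begin{lemma}[From uniform futures to all futures]
\label{lem:suffix}
Suppose $\nu$ reveals every stage and $e_i\le1/(2C_F)$ for all $i>h$. Then
\[
 e_h\le6AC_F\sum_{i=h}^Hv_i.
\]
\end{lemma}
\begin{proof}
Let the columns of $L_i$ be minimizers in the definition of $v_i$, and put
$g_i=\max_sD_i(\one_s,L_i\one_s)$. Then $e_i\le g_i$ and $g_{H+1}=0$. For
every $z$, we have $D_i^\nu(z,L_iz)\le v_i\|z\|_1$ and
$D_i(z,L_iz)\le g_i\|z\|_1$.

Fix $i\in\{h,\ldots,H\}$ and a state $s$. Write
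\[
 z_{o,a}=B_i(o,a)\one_s,\qquad
 y_{o,a}=B'_i(o,a)L_i\one_s-L_{i+1}z_{o,a}.
\]
The triangle inequality, \eqref{eq:recuniform}, and \eqref{eq:contract} give
\[
 \sum_{o,a}D_{i+1}^\nu(0,y_{o,a})
 \le A\,D_i^\nu(\one_s,L_i\one_s)+v_{i+1}\sum_{o,a}\|z_{o,a}\|_1
 \le A(v_i+v_{i+1}).
\]
Now use \eqref{eq:recmax}, followed by Lemma~\ref{lem:replace} with $x=0$:
\begin{align*}
 D_i(\one_s,L_i\one_s)
 &\le g_{i+1}\sum_o\max_a\|z_{o,a}\|_1+\sum_{o,a}D_{i+1}(0,y_{o,a})\\
 &\le g_{i+1}+3AC_F(v_i+v_{i+1}).
\end{align*}
Maximize over $s$ and sum over $i$.
\end{proof}

\subsection{Backward induction and likelihood}
\begin{proof}[Proof of Proposition~\ref{prop:transfer}]
We may assume $\Lambda^r\eta\le1/(2C_F)$, since otherwise the claim follows
from $\Delta\le2$. Number the intervals $I_1,\ldots,I_r$ from left to right.
We prove by backward induction on $i$ that, for $i\in I_j$,
\begin{equation}
 v_i\le7C_HC_F\Lambda^{r-j}\eta,\qquad e_i\le\Lambda^{r-j+1}\eta.
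 \label{eq:induction}
\end{equation}
Put $t=t(i)$. The induction hypothesis and $e_{H+1}=0$ give
$e_t\le\Lambda^{r-j}\eta$, and $e_{i'}\le1/(2C_F)$ for every $i'>i$.

Let $\bar\pi_i$ follow $\pi_i$ before stage $i$ and act uniformly from then
on. It covers stage $i$ and agrees with $\pi_i$ before stage $t$. Apply
\eqref{eq:split} at stage $t$, and apply Lemma~\ref{lem:replace} separately
to each history with $\rho=\pi_i|\tau$. Since
$\sum_\tau\pi_i(\tau)\|x_\tau\|_1=1$, we obtain
\[
 \Delta(\bar\pi_i)\le\sum_\tau\pi_i(\tau)D_t(x_\tau,x'_\tau)
 \le3C_F\Delta(\pi_i)+4C_Fe_t\le7C_F\Lambda^{r-j}\eta.
\]
Lemma~\ref{lem:cover} gives the first bound in \eqref{eq:induction}. Every
later $v_{i'}$ obeys that bound too, because $\Lambda\ge1$.
Lemma~\ref{lem:suffix} then gives
$e_i\le42HAC_HC_F^2\Lambda^{r-j}\eta$, which completes the induction.

The first stage has one state, so some scalar $z$ satisfies
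$D_1(1,z)=e_1$. Comparing total masses shows that $|1-z|\le e_1$. For every
policy $\pi$,
\[
 \Delta(\pi)\le D_1(1,1)\le D_1(1,z)+|1-z|\le2e_1\le2\Lambda^r\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
For a candidate $M'$, let $\Delta_b$ be the $\ell_1$ distance between the
logged episode laws under $M$ and $M'$. Over complete episodes,
$\Delta(\pi)=\sum_\tau\pi(\tau)|B(\tau)-B'(\tau)|$ is linear in the weights
$\pi(\tau)$. Therefore
\begin{equation}
 \Delta_b=\E_{E\sim\mu}\Delta(\pi^E).
 \label{eq:mixture}
\end{equation}
Fix $i\in I_j$ and put $I=\{i,\ldots,t(i)-1\}\subseteq I_j$. Action
coverage gives $\pi^E(\tau)\ge C^{-|I_j\setminus E|}\pi^{E\cup I}(\tau)$
for every episode. Hence
\[
 \Delta_b\ge w(I_j)\min_{E\in\operatorname{supp}\mu}\Delta(\pi^{E\cup I}).
\]
Let $\pi_i=\pi^{E\cup I}$ attain this minimum. It agrees with $\pi^E$
before stage $i$, so it covers that stage. Its continuations from $t(i)$
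are those of $\pi^E$, so they are revealing.
Proposition~\ref{prop:transfer} thus applies with $\eta=\Delta_b/w$.

For $\mu_K$, partition $[H]$ at the multiples of $K$ and take
$\pi_i=\pi^{\{i,\ldots,t(i)-1\}}$. This hybrid has probability $1/H$, so
\eqref{eq:mixture} gives $\Delta(\pi_i)\le H\Delta_b$. It follows $\pi_c$
before stage $i$ and from stage $t(i)$ onward. The weaker assumptions
therefore suffice.

It remains to bound $\Delta_b$ for $M'=\widehat M$, by the usual likelihood
argument. Let $P,P'$ be the logged laws for $M$ and a fixed $M'$. Apply
Markov's inequality to the square root of the likelihood ratio. The
probability that $M'$ has likelihood at least that of $M$ is at most
\[
 \Bigl(\sum_\tau\sqrt{P(\tau)P'(\tau)}\Bigr)^n
 \le(1-\Delta_b^2/4)^{n/2}\le e^{-n\Delta_b^2/8}.
\]
By a union bound, $\widehat M$ satisfies
$\Delta_b^2\le8\log(|\calM|/\delta)/n$ with probability at least
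$1-\delta$. Returns lie in $[0,H]$, so the value error is at most
$H\Delta(\pi)/2$. Since $2\sqrt8<6$, this proves \eqref{eq:mle}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
Use a partition attaining $\Psi=C^r/w$. Action coverage implies $A\le C$.
Also $42H\le C$ and $36H^2\le C$. Thus $\Lambda\le C^5$, and
\[
 (6HC_F\Lambda^r/w)^2\le C^{10r+3}w^{-2}\le\Psi^{13}.
\]
The claim follows from \eqref{eq:mle}.
\end{proof}

\section{Calculating the schedule index}
\label{app:index}
\begin{proof}[Proof of Corollary~\ref{cor:iff}]
Assume (b). Regularity is preserved when $C$ increases, so replace $C$ by
$\max\{C,H^6\}$. Every interval of the given partition has
$w(I)\ge(HC)^{-c}$. Hence $\Psi\le C^{2c}H^c$, and
Theorem~\ref{thm:main}(i) gives (a).

Assume (a), and take $C=H^6$, $\epsilon=1/8$, and $\delta=1/4$. By
Theorem~\ref{thm:main}(ii), there is an integer $b$, independent of $H$,
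such that $\Psi(\mu_H,C)\le C^b$. An optimal partition has at most $b$
intervals, and each satisfies
\[
 C^{-b}\le w(I)\le\mu_H(|I\setminus E|\le b)+C^{-b-1}.
\]
The probability on the right is at least $C^{-b}/2\ge H^{-6b-1}$. This
proves (b) with $c=6b+1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:active}(i)]
Partition $[H]$ at the multiples of $K$. Each interval is entirely explored
with probability $1/H$, so $\Psi\le HC^{\lceil H/K\rceil}\le C^{H/K+2}$.
Every schedule also satisfies $w(I)\ge C^{-|I|}$. A partition into at most
$\lceil\sqrt H\rceil$ intervals of length at most $\lceil\sqrt H\rceil$
gives $\Psi\le C^{2\sqrt H+2}$. Take the smaller bound.
\end{proof}

\paragraph{The entries of Table~\ref{tab:examples}.}
For $k\in[H]$, let $\psi_-(k)$ and $\psi_+(k)$ be the minimum and maximum of
$\log(1/w(I))$ over intervals of length $k$. A partition either contains an
interval of length at least $k$ or has more than $H/k$ intervals. Since $w$
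does not increase when an interval is enlarged,
\begin{equation}
 \min\{\psi_-(k),(H/k)\log C\}\le\log\Psi
 \le\psi_+(k)+\lceil H/k\rceil\log C.
 \label{eq:sandwich}
\end{equation}
We also have $\Psi\ge C$ and $\log C=\Theta(\log H)$. We treat the rows in
order.
\begin{enumerate}
\item For independent exploration, $w(I)=(\xi+(1-\xi)/C)^{|I|}$, so
$\psi_\pm(k)=\Theta(k)$. Take $k=\lceil\sqrt{H\log H}\rceil$ in
\eqref{eq:sandwich}.

\item If the controller retains $u$ fixed stages, then
$\log_C\Psi=\min_r(r+\lceil u/r\rceil)=\Theta(\sqrt u)$.

\item For $\mu_K$, the upper bound is Theorem~\ref{thm:active}(i). Put
$k=2\max\{K,\lceil\sqrt H\rceil\}$. If $k\le H$, then
$\psi_-(k)\ge(k/2)\log C$, and \eqref{eq:sandwich} gives the lower bound.
If $k>H$, then $\min\{H/K,\sqrt H\}=O(1)$, and $\Psi\ge C$ suffices.

\item For the stretched-exponential tail and $|I|=k\ge2$,
\[
 H^{-1}e^{-k^\alpha}\le w(I)\le\Pp(\ell\ge k/2)+C^{-k/2}
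 \le2e^{-(k/2)^\alpha}.
\]
Take $k=\lceil(H\log H)^{1/(1+\alpha)}\rceil$ in \eqref{eq:sandwich}.

\item For the inverse-square tail, $w([H])\ge H^{-3}$, so
$C\le\Psi\le CH^3$.
\end{enumerate}
\end{document}
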